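# A Uniqueness Threshold for the $\ell_1$-$\ell_{1-2}$ Sparse Signal Recovery Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_p$-$\ell_{1-2}$ model combines an $\ell_p$-norm data fidelity with the regularizer $\lambda(\|x\|_1-\beta\|x\|_2)$. A smooth fidelity can absorb the concave term in its curvature, but the robust choice $p=1$ has curvature only on average. In this paper, we ask how many local minimizers this choice produces. For Gaussian sensing matrices, in a regime where every stationary point has the true support, the answer is governed by one explicit parameter $\theta$. The local minimizer is unique with probability tending to one if and only if $\theta\to0$, and the mean number of local minimizers near the signal grows like $e^{\theta}$. For $s$-sparse signals this mean can be $\exp(s^{1/2-o(1)})$, although the expected objective is locally strongly convex. For $p=2$, the stationary point is unique with high probability throughout the regime.

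## 1. Introduction

Compressive sensing seeks an $s$-sparse signal $\underline x\in\mathbb R^n$ from $m\le n$ noisy measurements $b=A\underline x+\varepsilon$. A popular nonconvex approach penalizes the difference of the $\ell_1$- and $\ell_2$-norms [16]. To match the fidelity to the noise, Ding, Zhang, Li and Xiao [4] proposed the model

$$\min_{x\in\mathbb R^n}\ \|Ax-b\|_p+\lambda(\|x\|_1-\beta\|x\|_2),\tag{1}$$

with $p=1$ for heavy-tailed noise, together with an algorithm that seeks a d-stationary point.

Such a point is most useful when there is no other. For the least squares version of (1), global minimization is NP-hard [12], but recovery guarantees hold under conditions on $A$ [6, 16]. For smooth losses more generally, restricted curvature gives uniqueness of the stationary point [3, 9, 11]. These arguments do not apply to $p=1$, where the objective is concave on each cell of a hyperplane arrangement. The closest result we know is that of Wang, Wu and Li [15], who show that the oracle estimator is *one of* the local minimizers of nonconvex penalized quantile regression. It is therefore natural to ask: how many local minimizers does (1) have when $p=1$?

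We study this question for a standard Gaussian matrix and a noise density $\varphi$. Put

$$H=2\varphi(0)m,\qquad K=\frac{\lambda\beta}{\|\underline x\|_2},\qquad \theta=\frac{sK}{H}.\tag{2}$$

Here $H$ is the mean curvature of the fidelity, and $K$ is the curvature of the concave term. The smooth theory suggests that $K\ll H$ should give uniqueness. Our first contribution is that the necessary and sufficient condition is $K\ll H/s$, that is, $\theta\to0$. Our second contribution is that the mean number of local minimizers in a small cube, which contains all stationary points with high probability, is $\exp((1+o(1))\theta+o(1))$. Both results assume $s\log n=o(m^{1/8})$. Above the threshold, we prove non-uniqueness with probability bounded away from zero, not with probability tending to one.

Mean numbers of local minimizers are usually computed for smooth functions by the Kac–Rice formula [1, 10]. We instead sum over interpolating rows, as in the density formula of Koenker and Bassett [7]. This leads to a Poisson model, of a kind that also occurs for unpenalized regression quantiles in fixed dimension [5]. We find the exact law of its quadratic growth, and we obtain non-uniqueness by deleting its hyperplanes one at a time.

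Section 2 collects the tools. Section 3 proves the main results, Section 4 treats $p=2$, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|=\|\cdot\|_2$ and $c=\lambda\beta$. The objective of (1) is $f=g-c\|\cdot\|$, where $g(x)=\|Ax-b\|_p+\lambda\|x\|_1$. A point $x$ is *critical* if $\partial g(x)$ meets $c\,\partial\|x\|$. All local minimizers and d-stationary points are critical. If $\beta\le1$ and $A$ has no zero column, then $f$ is coercive and has a global minimizer.

For $x\ne0$, let $v(x)=x/\|x\|$ and $P_x=I-v(x)v(x)^\top$. For $\|y\|\le\|x\|/2$, direct calculation gives

$$D_x(y):=c\big(\|x+y\|-\langle v(x),x+y\rangle\big)=\frac{c\,\|P_xy\|^2}{\|x+y\|+\langle v(x),x+y\rangle},\tag{3}$$

$$c\,\langle v(x+y)-v(x),y\rangle=\Big(1+\frac{\|x\|}{\|x+y\|}\Big)D_x(y).\tag{4}$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^s$, and let $\phi_M$ be the density of $\mathcal N(0,MI_s)$. Besides Bernstein's inequality, we use the following known facts. See [2] for (a) and (b), and [8] for (c) and (d).

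**Lemma 2.1.**

(a) An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. Each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/2L^2}$.

(b) Let the pairs $(a_i,\chi_i)$ be independent, where $a_i$ is a vector and $\chi_i$ is a 1-Lipschitz function with $\chi_i(0)=0$. Let $\sigma_i$ be independent random signs. For either choice of $\pm$,

$$\mathbb E\sup_{h\in T}\pm\sum_i\big(\chi_i(\langle a_i,h\rangle)-\mathbb E\chi_i(\langle a_i,h\rangle)\big)\le2\,\mathbb E\sup_{h\in T}\Big\langle\sum_i\sigma_ia_i,h\Big\rangle .$$

(c) (Mecke) Let $\Pi$ be a Poisson process with intensity $\nu$, and let $\psi\ge0$. The expected sum of $\psi(w_1,\dots,w_j,\Pi\setminus\{w_1,\dots,w_j\})$ over ordered tuples of distinct points equals $\int\mathbb E\psi(w_1,\dots,w_j,\Pi)\,d\nu^{j}$.

(d) (Harris–FKG) An increasing event and a decreasing event of a Poisson process have nonpositive covariance.

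The next bound does not depend on the number of points.

**Lemma 2.2.** Let $\mathcal X\subset\mathbb R^s$ be finite, with at least two points and diameter at most $D$. If $a\sim\gamma$, then

$$\sum_{x\in\mathcal X}\mathbb E\Big(\min_{x'\in\mathcal X\setminus\{x\}}\langle a,x'-x\rangle\Big)_+\le3D.$$

*Proof.* The sum is the mean gap between the two smallest values of $\langle a,\cdot\rangle$ on $\mathcal X$. Each point attains the minimum with probability at most $1/2$. Hence some $\mathcal X_1\subset\mathcal X$ contains the minimizer with probability in $[1/4,3/4]$.

Put $Y=\min_{\mathcal X_1}\langle a,\cdot\rangle-\min_{\mathcal X\setminus\mathcal X_1}\langle a,\cdot\rangle$. The gap is at most $|Y|$. Since $Y$ is $D$-Lipschitz in $a$, its variance is at most $D^2$. It takes each sign with probability at least $1/4$, so Chebyshev's inequality gives $|\mathbb EY|\le2D$. Thus $\mathbb E|Y|\le3D$. ∎

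## 3. Landscape analysis

In this section $p=1$. Let $S$ be the support of $\underline x$, let $s=|S|$, and let $z=\operatorname{sign}(\underline x)$. Limits are taken as $m\to\infty$, and $n,s,\lambda,\beta,\underline x$ may depend on $m$. "With high probability" means with probability $1-o(1)$.

**Assumption 3.1.**

(a) The entries of $A$ are independent $\mathcal N(0,1)$ variables. The $\varepsilon_i$ are independent of each other and of $A$. They have a fixed density $\varphi$ that is positive and Lipschitz near $0$.

(b) $n\ge m$, $s\ge2$, and $d:=s\log n=o(m^{1/8})$.

(c) $0<\beta\le1$, $\ 4\sqrt{m\log n}\le\lambda=O(\sqrt{m\log n})$, and $\min_{j\in S}|\underline x_j|\,m/\lambda\to\infty$.

The normalization of [4] is obtained by dividing $A$, $b$ and $\lambda$ by $\sqrt m$. Put

$$r=8\lambda\sqrt s/H,\qquad\alpha=7\sqrt d,\qquad\eta=3\alpha r.$$

Then $r\asymp\sqrt{d/m}$, $\eta\asymp d/\sqrt m$, and

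$$r=o(\|\underline x\|),\qquad K=o(H),\qquad\theta=o(\sqrt s),\qquad d\sqrt\eta\to0,\qquad dm\eta^3\to0.\tag{5}$$

### 3.1. Reduction to the true support

This step follows the usual convexity method for least absolute deviations [13]. Write $h=x-\underline x$ and $w=A^\top\operatorname{sign}(\varepsilon)$. Then

$$\|Ax-b\|_1=\|\varepsilon\|_1-\langle w,h\rangle+Q(h),\qquad Q(h)=2\sum_i\big(\operatorname{sign}(\varepsilon_i)(Ah)_i-|\varepsilon_i|\big)_+ .$$

Call row $i$ *near* if $|\varepsilon_i|\le\eta$, and *far* otherwise. Let $T=\{h\in\mathbb R^n:\|h\|\le2r,\ \|h\|_1\le7\sqrt s\,r\}$.

**Lemma 3.1.** With high probability,

$$\|w\|_\infty\le\lambda/2\qquad\text{and}\qquad\sup_{h\in T}\Big|Q(h)-\frac H2\|h\|^2\Big|\le1.\tag{6}$$

*Proof.* The first bound holds because $w\sim\mathcal N(0,mI_n)$. With high probability, all entries of $A$ have modulus at most $3\sqrt{\log n}$. Then $\|Ah\|_\infty\le\eta$ on $T$, so $Q$ agrees there with the sum $Q_0$ over near rows.

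The density of $|\varepsilon_i|$ on $[0,\eta]$ is $2\varphi(0)+O(\eta)$, and $\eta/r=21\sqrt d$. Integration therefore gives $\mathbb EQ_0(h)=H\|h\|^2/2+O(d\eta)$ on $T$. Lemma 2.1(b), with the far rows replaced by zero, gives

$$\mathbb E\sup_T|Q_0-\mathbb EQ_0|=O\big(\sqrt s\,r\sqrt{m\eta\log n}\big)=O(d\sqrt\eta).$$

The claim follows from (5) and Markov's inequality. ∎

Identify $\mathbb R^s$ with the vectors supported on $S$. On this space define

$$g_S(x)=\|Ax-b\|_1+\lambda\langle z,x\rangle,\qquad F(x)=g_S(x)-c\|x\|,$$

$$B=\{x\in\mathbb R^s:\|h\|<r\},\qquad B_0=\{x\in\mathbb R^s:\|h\|_\infty\le3\lambda/H\}.$$

Points of $B_0$ satisfy $\|h\|\le3r/8$. Within distance $\lambda/H$ of $B_0$, all points of $\mathbb R^s$ have sign vector $z$, so $F=f$ there. We also put $K_x=c/\|x\|$, which equals $(1+o(1))K$ uniformly for $\|h\|\le3r$.

**Lemma 3.2.** Suppose that (6) holds and $m$ is large.

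(a) Every critical point of $f$ lies in $B_0$ and is critical for $F$.

(b) The local minimizers of $f$ are exactly the local minimizers of $F$ in $B$.

*Proof.* (a) A critical point satisfies $g(x)-g(\underline x)\le c\|h\|$. Since $\|w\|_\infty\le\lambda/2$, it follows that

$$Q(h)+\tfrac\lambda2\|h\|_1\le2\lambda\|h_S\|_1+\lambda\|h\|\le3\lambda\sqrt s\,\|h\|.$$

If $\|h\|\ge r$, then $h'=rh/\|h\|$ lies in $T$, and convexity gives $Q(h')\le3Hr^2/8$. This contradicts (6), because $Hr^2\to\infty$. Thus $\|h\|<r$ and $\|h\|_1\le6\sqrt s\,r$.

For any $h$ with these two bounds and any $q\in\partial Q(h)$, apply the subgradient inequality with steps $\pm2/\sqrt H$ in coordinate $j$. By (6),

$$|q_j-Hh_j|\le2\sqrt H\le\lambda/4.\tag{7}$$

Criticality now gives $\zeta\in\partial\|x\|_1$ with

$$|Hh_j+\lambda\zeta_j-K_xx_j|\le3\lambda/4\quad\text{for all }j.$$

For $j\notin S$ this forces $x_j=0$, because $K_x<H$. For $j\in S$ it gives $|h_j|\le3\lambda/H$. Hence $x\in B_0$, and $x$ is critical for $F$.

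(b) One inclusion follows from (a). Conversely, let $x\in B$ be a local minimizer of $F$. Its optimality condition and (7) give $x\in B_0$. For $x'\in\mathbb R^n$ near $x$, apply (7) at $x'_S$ to obtain

$$f(x')-f(x'_S)\ge\frac\lambda4\|x'_{S^c}\|_1-\frac{c\,\|x'_{S^c}\|^2}{2\|x'_S\|}\ge0.$$

Since $f(x'_S)=F(x'_S)\ge F(x)$, the point $x$ is a local minimizer of $f$. ∎

From now on, $a_i\in\mathbb R^s$ denotes the $i$th row of $A_S$.

**Lemma 3.3.** Almost surely, a point $x\ne0$ is a local minimizer of $F$ if and only if both of the following hold.

(a) The set $I=\{i:(Ax-b)_i=0\}$ has $s$ elements.

(b) We have $|u_i|<1$ for $i\in I$, where $u\in\mathbb R^m$ is determined by

$$u_i=\operatorname{sign}(Ax-b)_i\quad(i\notin I),\qquad\sum_iu_ia_i+\lambda z=c\,v(x).\tag{8}$$

*Proof.* Almost surely the hyperplanes $\langle a_i,x\rangle=b_i$ are in general position and miss the origin. If $|I|<s$, there is thus a direction orthogonal to all $a_i$, $i\in I$, and not parallel to $x$. Along it, $F$ is locally strictly concave, so $x$ is not a local minimizer.

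If $|I|=s$, then $F'(x;y)=\sum_{i\in I}(|\langle a_i,y\rangle|-u_i\langle a_i,y\rangle)$. Under (b), this is positive for all $y\ne0$. Otherwise it is nonpositive along an edge of the arrangement. That edge is not parallel to $x$, since $s\ge2$, and $F$ decreases along it by strict concavity. ∎

Let $\mathcal M$ be the set of local minimizers of $F$ in $B_0$. For $x\in\mathcal M$, put

$$G_x(y)=g_S(x+y)-g_S(x)-c\langle v(x),y\rangle .$$

Then $F(x+y)-F(x)=G_x(y)-D_x(y)$, and (8) shows that $G_x$ has the form

$$\sum_{i\in I}\big(|\langle a_i,y\rangle|-u_i\langle a_i,y\rangle\big)+2\sum_{(a,\rho)\in\mathcal W}\big(\langle a,y\rangle-\rho\big)_+ .\tag{9}$$

Here $\mathcal W$ consists of the pairs $(-u_ia_i,|(Ax-b)_i|)$ with $i\notin I$, which we call *walls*. If $x+y\in B$ is critical for $F$, then the subgradient inequality at $x+y$ and (4) give

$$G_x(y)\le(1+o(1))K\|P_xy\|^2.\tag{10}$$

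### 3.2. A limiting model

The results of this subsection hold for every $s$ and every $H>0$.

**Definition 3.1.** Let $\mathbf G_H$ be the random function (9), with $I=\{1,\dots,s\}$ and three independent ingredients. The matrix with rows $a_1,\dots,a_s$ has density $\det^2/s!$ relative to the standard Gaussian law. The vector $u$ is uniform on $(-1,1)^s$. The walls form a Poisson process on $\mathbb R^s\times(0,\infty)$ with intensity $H\gamma(da)\,d\rho$.

Part (b) below bounds a variant of the Wills functional in its Gaussian form [14].

**Lemma 3.4.**

(a) For every matrix $0\preceq\Sigma\prec HI$,

$$\mathbb P\Big(\mathbf G_H(y)\ge\tfrac12y^\top\Sigma y\ \text{ for all }y\Big)=\det(I-\Sigma/H).$$

(b) For $\tau,\omega>0$ and an independent $Z\sim\gamma$,

$$\mathbb E\exp\max_y\Big\{\omega\langle Z,y\rangle-\frac{\omega^2}2\|y\|^2-\frac{\omega^2}\tau\mathbf G_H(y)\Big\}\le(1+\tau/H)^s .$$

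*Proof.* We first express expectations as spatial averages. Let $\Gamma(x)=2\sum_{\mathcal W}(\langle a,x\rangle-\rho)_+$ for the Poisson walls. Its mean is $H\|x\|^2/2$, and its variance is $O(\|x\|^3)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\Gamma(j^2x)/j^4\to H\|x\|^2/2$ almost surely for all rational $x$. Convexity makes this convergence locally uniform. Hence, almost surely, as $\|x\|\to\infty$,

$$\Gamma(x)\sim\tfrac H2\|x\|^2,\qquad\sup_{\xi\in\partial\Gamma(x)}\|\xi-Hx\|=o(\|x\|).\tag{11}$$

For almost every $\xi$, the function $\Gamma(x)-\frac12x^\top\Sigma x-\langle\xi,x\rangle$ has a unique minimizer, because a finite convex conjugate is differentiable almost everywhere. This minimizer is a vertex of the wall arrangement, since the function is concave on each face. For $\Sigma=0$, denote it by $X(\xi)$, and put

$$\Gamma_\xi(y)=\Gamma(X(\xi)+y)-\Gamma(X(\xi))-\langle\xi,y\rangle .$$

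Let $U_L$ be the centered ball of radius $L$. For a bounded functional $\psi\ge0$, define

$$V_L(\psi)=\frac1{H^s\operatorname{vol}(U_L)}\int\mathbf 1\{X(\xi)\in U_L\}\,\psi(\Gamma_\xi)\,d\xi .$$

We claim that $\mathbb EV_L(\psi)=\mathbb E\psi(\mathbf G_H)$. Multiply each pair $(a,\rho)$ by a random sign. This gives a Poisson process on $\mathbb R^s\times\mathbb R$ with intensity $\frac H2\gamma(da)\,d\rho$, which is invariant under $\rho\mapsto\rho-\langle a,x\rangle$. Apply Mecke's formula to the $s$ hyperplanes through a vertex $x$. Replace their offsets by $x$, and parametrize $\xi\in\partial\Gamma(x)$ by $u\in[-1,1]^s$. Each substitution has Jacobian $|\det(a_1,\dots,a_s)|$. The resulting weight is $(H/2)^s\det^2/s!$, which proves the claim.

By (11), $V_L(1)\to1$ almost surely. Its mean is $1$, so it is uniformly integrable along integer $L$. Consequently,

$$\mathbb E\liminf_LV_L(\psi)\le\mathbb E\psi(\mathbf G_H)\le\mathbb E\limsup_LV_L(\psi).\tag{12}$$

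(a) For a vertex $x$, let $C_x$ be the set of $\xi$ such that

$$\Gamma(x+y)-\Gamma(x)-\langle\xi,y\rangle\ge\tfrac12y^\top\Sigma y\quad\text{for all }y.$$

Equivalently, $x$ minimizes $x'\mapsto\Gamma(x')-\frac12x'^\top\Sigma x'-\langle\xi-\Sigma x,x'\rangle$. The translates $C_x-\Sigma x$ therefore partition $\mathbb R^s$ up to null sets. By (11), their union over $x\in U_L$ lies between the ellipsoids $(HI-\Sigma)U_{(1\pm o(1))L}$. Translation preserves volume, so

$$\sum_{x\in U_L}\operatorname{vol}(C_x)\sim\det(HI-\Sigma)\operatorname{vol}(U_L).$$

Now (12) gives (a).

(b) Let $W(G)$ be the expectation over $Z$ in (b), with a fixed function $G$ in place of $\mathbf G_H$. Put $\sigma=\tau/\omega$ and $\zeta=\sigma Z$. For $G=\Gamma_\xi$, the exponent is

$$\frac\tau{\sigma^2}\max_y\Big\{\langle\zeta,y\rangle-\frac\tau2\|y\|^2-\Gamma_\xi(y)\Big\}.$$

Let $q=\xi+\tau X(\xi)+\zeta$. There is a unique decomposition $q=\xi'(q)+\tau x'(q)$ with $\xi'\in\partial\Gamma(x')$. The maximum is attained at $y=x'-X(\xi)$, where $\zeta-\tau y=\xi'-\xi$. Completing the square and using $\Gamma_\xi\ge0$, we obtain

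$$W(\Gamma_\xi)\le\int\phi_{\sigma^2}(\xi'(q)-\xi)\,dq .$$

By (11), the condition $X(\xi)\in U_L$ implies $\|\xi\|\le(1+o(1))HL$. The integral of $W(\Gamma_\xi)$ over these $\xi$ is therefore at most

$$\mathbb E_\zeta\operatorname{vol}\{q:\|\xi'(q)\|\le(1+o(1))HL+\|\zeta\|\}=(1+o(1))(H+\tau)^s\operatorname{vol}(U_L),$$

again by (11). Apply (12) to $\min(W,j)$ and let $j\to\infty$. ∎

**Lemma 3.5.** There are absolute constants $c_0,C_0>0$ such that, for $0<K\le H/400$ and $k\ge1$,

$$\mathbb P\big(\mathbf G_H(y)<4K\|y\|^2\text{ for some }\|y\|\ge k/H\big)\le C_0\exp(16sK/H-c_0k).$$

*Proof.* We use the sprinkling device of percolation theory. Split the walls into two independent halves, so that $\mathbf G_H=G_1+G_2$, where $G_1$ has the law of $\mathbf G_{H/2}$. Put $R=k/H$ and

$$\mathcal T=\{y:\|y\|=1,\ G_1(Ry)\le8KR^2\},\qquad \mathsf w=\mathbb E_Z\sup_{y\in\mathcal T}\langle Z,y\rangle .$$

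Apply Lemma 3.4(b) with $\tau=8K$ and $\omega=t/R$. By Jensen's inequality, $\mathbb Ee^{t\mathsf w}\le\exp(16sK/H+3t^2/2)$. Hence

$$\mathbb P(\mathsf w\ge3t)\le\exp(16sK/H-3t^2/2).$$

Let $j=\lceil k/4\rceil$ and $q_0=\mathbb E(Z_1-1)_+>0.083$, and take $t=q_0\sqrt j/24$. With probability at least $1-e^{-k/16}$, the function $G_2$ has at least $j$ walls with $\rho\le R$. Let $a'_1,\dots,a'_j$ be the normals of the $j$ walls with smallest $\rho$. When $\mathcal T\neq\emptyset$, put

$$\Xi=\inf_{y\in\mathcal T}\sum_{l\le j}(\langle a'_l,y\rangle-1)_+ .$$

Given $G_1$ with $\mathsf w<3t$, Lemma 2.1(b) yields $\mathbb E\Xi\ge q_0j-2\sqrt j\,\mathsf w\ge3q_0j/4$. Since $\Xi$ is $\sqrt j$-Lipschitz, we have $\Xi\ge q_0j/2$ except with probability $e^{-q_0^2j/32}$. In that case,

$$G_2(Ry)\ge q_0HR^2/4\ge8KR^2\quad\text{for }y\in\mathcal T.$$

Thus $\mathbf G_H\ge8KR^2$ on the sphere of radius $R$, except with probability $3\exp(16sK/H-c_0k)$. By convexity, $\mathbf G_H(y)\ge4K\|y\|^2$ then holds for $R\le\|y\|\le2R$. A union bound over $k,2k,4k,\dots$ completes the proof. ∎

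### 3.3. A counting formula

Define a map and a measure on $B_0$ by

$$\Phi(x)=Hh+\lambda z-c\,v(x),\qquad\mu(dx)=H^s\phi_m(\Phi(x))\,dx .$$

The Jacobian $HI-K_xP_x$ of $\Phi$ is positive definite, so $\Phi$ is injective. Its image contains every $\xi$ with $\|\xi\|_\infty\le\lambda/2$. Indeed, $x\mapsto\underline x+(\xi-\lambda z+cv(x))/H$ maps $B_0$ into itself, and Brouwer's theorem applies. Changing variables gives

$$\int(1-K_x/H)^{s-1}\mu(dx)=1-o(1),\qquad\log\mu(B_0)=(1+o(1))\theta+o(1).\tag{13}$$

In particular, $\mu(B_0)\le2e^{2\theta}$ for large $m$.

**Lemma 3.6.** Let $\psi(x,G)\in[0,1]$ be measurable and depend on $G$ only through its values on $\|y\|\le2r$. Uniformly in $\psi$,

$$\mathbb E\sum_{x\in\mathcal M}\psi(x,G_x)=(1+o(1))\int\mathbb E\psi(x,\mathbf G_H)\,\mu(dx)+o(1).$$

*Proof.* The sum has at most $m^s\le e^d$ terms, so events of probability $O(e^{-2d})$ may be discarded. Note that $\mathbb P(\|a_i\|>\alpha)\le e^{-18d}$.

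*Change of variables.* If all $\|a_i\|\le\alpha$, then no far residual changes sign on $\|h\|\le3r$. We may therefore replace the far terms of $F$ by their affine forms, and count the vertices that satisfy the conditions of Lemma 3.3 for the modified function. We also restrict to the event $\mathcal E$ that there are $O(m\eta)$ near rows, all of norm at most $\alpha$.

Given $\varepsilon$ and the near rows, the vector $\xi=\sum_{\rm far}\operatorname{sign}(\varepsilon_i)a_i$ has law $\mathcal N(0,MI_s)$, where $M=m(1-O(\eta))$ is the number of far rows. Fix $I$, and let $A_I$ have rows $a_i$, $i\in I$. Equation (8) becomes

$$\xi=A_I^\top u_I+Y+\lambda z-cv(x),\qquad Y=\sum_{i\notin I,\ i\text{ near}}\operatorname{sign}(\langle a_i,h\rangle-\varepsilon_i)\,a_i .$$

Replace $\varepsilon_I=A_Ih$ by $x$, and replace $\xi$ by $u_I$. Up to $o(1)$, the expected sum equals

$$\binom ms\int_{B_0}\int_{(-1,1)^s}\mathbb E\Big[\mathbf 1_{\mathcal E}\det(A_I)^2\prod_{i\in I}\varphi(\langle a_i,h\rangle)\,\phi_M(\xi)\,\psi(x,G_x)\Big]\,du_I\,dx .$$

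Give $A_I$ and $u_I$ the laws of Definition 3.1. The remaining prefactor is

$$\frac{m!}{(m-s)!}\,2^s\prod_{i\in I}\varphi(\langle a_i,h\rangle)=(1+o(1))H^s .$$

Since $H^s\operatorname{vol}(B_0)\sup\phi_M\le e^d$, events of probability $O(e^{-2d})$ are negligible in this integral too. This includes $\mathcal E^c$, because the reweighted rows satisfy $\|a_i\|^2\sim\chi^2_{s+2}$.

*The Gaussian factor.* Gaussian integration by parts gives

$$\mathbb EY=2(m-s)\,h\ \mathbb E\big[\varphi(\langle a,h\rangle)\mathbf 1\{|\langle a,h\rangle|<\eta\}\big]=Hh+O(d).$$

By Bernstein's inequality on a $1/2$-net of the sphere, $\|Y-\mathbb EY\|=O(\sqrt{m\eta d})$ outside a negligible event. Also $\|A_I^\top u_I\|\le s\alpha$. Thus $\|\xi-\Phi(x)\|=O(\sqrt{m\eta d})$, while $\|\Phi(x)\|=O(\sqrt{md})$. It follows that

$$\log\frac{\phi_M(\xi)}{\phi_m(\Phi(x))}=O(d\sqrt\eta)=o(1).$$

*The walls.* Outside a negligible event in either model, only walls in $\mathbb W=\{\|a\|\le\alpha\}\times(0,2\alpha r]$ affect (9) on $\|y\|\le2r$. Each of the $m'=m-s$ rows outside $I$ independently produces a wall in $\mathbb W$, with density

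$$\varphi(\langle a,h\rangle+\rho)+\varphi(-\langle a,h\rangle-\rho)$$

relative to $\gamma(da)\,d\rho$. Such a row is automatically near. These walls therefore form a binomial process with mean measure $(1+\chi)\nu$, where $\nu=H\gamma\otimes d\rho$ on $\mathbb W$ and $\sup|\chi|=O(\eta)$.

Let $\ell=\int(1+\chi)\,d\nu=O(m\eta)$. At a configuration of $j=O(m\eta)$ walls, the likelihood ratio to the Poisson process is

$$\frac{m'!}{(m'-j)!\,m'^j}\Big(1-\frac\ell{m'}\Big)^{m'-j}e^{\nu(\mathbb W)}\prod_{\rm walls}(1+\chi).$$

Its logarithm equals

$$-\frac{(j-\ell)^2}{2m'}+\Big(\sum_{\rm walls}\chi-\int\chi\,d\nu\Big)+O(\eta+m\eta^3).$$

Under either law, Bernstein's inequality bounds this by $O(d\eta+\sqrt{dm\eta^3}+m\eta^3)$ outside a negligible event. By (5), the ratio is $1+o(1)$, which proves the lemma. ∎

### 3.4. The number of local minimizers

Let $N$ be the number of local minimizers of $f$ in $\mathbb R^n$, and let $N_0$ be the number in $B_0$.

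**Theorem 3.1.** Suppose that Assumption 3.1 holds.

(a) With high probability, every critical point of $f$ has sign vector $z$, and $N=N_0$.

(b) $\log\mathbb EN_0=(1+o(1))\theta+o(1)$.

(c) The function $f$ has exactly one critical point with probability at least $e^{-\theta}-o(1)$.

(d) The set of critical points has diameter $O_{\mathbb P}((1+\theta)/m)$.

*Proof.* (a) This follows from Lemmas 3.1 and 3.2.

(b) Clearly $N_0\le|\mathcal M|$. For $x\in\mathcal M$, the vector $u\in[-1,1]^m$ of (8) is determined by $(A_S,\varepsilon)$. Conditionally on these data, $\|A_{S^c}^\top u\|_\infty<\lambda$ with probability at least $1-2n^{-7}$. In that case, for all $y\ne0$,

$$f'(x;y)=\sum_{i\in I}\big(|(Ay)_i|-u_i(Ay)_i\big)+\lambda\|y_{S^c}\|_1+\langle A_{S^c}^\top u,y_{S^c}\rangle>0,$$

so $x$ is a local minimizer of $f$. Hence $\mathbb EN_0\sim\mathbb E|\mathcal M|$. Now use (13) and Lemma 3.6 with $\psi=1$.

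(c) Fix $\kappa>0$, and let $\psi$ indicate that $G(y)\ge(1+\kappa)K\|P_xy\|^2$ for $\|y\|\le2r$. Suppose that $x\in\mathcal M$ has this property. By (10), any critical point $x+y\in B$ of $F$ has $P_xy=0$, and then $G_x(y)=0$. Since $G_x$ is positive away from the origin, $y=0$.

Thus $\sum_{\mathcal M}\psi\in\{0,1\}$, and the value $1$ implies uniqueness in $B$. By Lemmas 3.6 and 3.4(a), the mean of this sum is at least

$$(1-o(1))\,\mu(B_0)\big(1-2(1+\kappa)K/H\big)^{s-1}-o(1)\ge e^{-\theta}-2\kappa-o(1).$$

Lemma 3.2 transfers the conclusion to $f$, and $\kappa$ is arbitrary.

(d) Let $R=k/H$, where $k=C(2+\theta)$. Call $G$ *steep* if $G(y)\ge4K\|y\|^2$ for $R\le\|y\|\le2r$. By Lemmas 3.5 and 3.6, the mean number of $x\in\mathcal M$ for which $G_x$ is not steep is at most $3C_0e^{18\theta-c_0k}+o(1)$. The first term is arbitrarily small for large $C$. With high probability $\mathcal M\ne\emptyset$. If $G_x$ is steep, then (10) places all critical points in $B$ at distance less than $R$ from $x$. ∎

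A large mean could be caused by rare data sets, so (b) alone does not exclude uniqueness with high probability. The next theorem does. Its proof counts pivotal walls, in the spirit of Russo's formula in percolation.

**Theorem 3.2.** For every $\theta_0>0$ there is $\pi_0>0$, depending only on $\theta_0$, such that Assumption 3.1 and $\theta\ge\theta_0$ imply

$$\liminf_{m\to\infty}\mathbb P(N\ge2)\ge\pi_0 .$$

Consequently, under Assumption 3.1, $\mathbb P(N=1)\to1$ if and only if $\theta\to0$.

*Proof.* Put

$$\kappa=\tfrac18\big(1-e^{-\theta_0/(2+\theta_0)}\big),\qquad\delta=\frac1{2+\theta},\qquad k=\frac{C_1}\delta,\qquad R=\frac kH,$$

where $C_1$ is a large constant depending only on $\theta_0$. Then $e^{-\delta\theta}\le1-8\kappa$. By (5), we have $s\to\infty$, $R=o(\lambda/H)$ and $\theta R/\|\underline x\|\to0$.

For a pair $(x,G)$, let $\mathcal L$ be the set of local minimizers of $G-D_x$ in $\|y\|<R$. Call $G$ *alone* if $\mathcal L=\{0\}$, and *lowest* if $G\ge D_x$ on $\|y\|\le R$. Steepness is defined as in the preceding proof.

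Take $G=\mathbf G_H$, and give its walls independent uniform marks in $(0,1)$. Let $\mathsf M$ be the product of $\mu$ and the law of this marked function. We delete walls in two ways:

- $G^t$ omits the walls with mark at most $t$ and $\rho\le k^2/H$. Let $n_t$ count the surviving walls with $\rho\le k^2/H$.
- $G^-$ omits all walls with mark at most $\delta$.

Then $G^-\le G^t\le G$ for $t\le\delta$, and $G^-$ has the law of $\mathbf G_{(1-\delta)H}$.

*Step 1: deletion often destroys global optimality.* Let $\mathcal A$ be the event that $G^-(y)\ge4K\|y\|^2$ for all $\|y\|\ge R$. By Lemma 3.5, for large $C_1$,

$$\mathsf M(\mathcal A^c)\le2C_0e^{34\theta-c_0k/2}\le\kappa.\tag{14}$$

Put $K'_x=c/(\|x\|+R)$, so that $s(K_x-K'_x)/H\to0$. On $\mathcal A$, if $G$ or $G^-$ is lowest, then by (3) that function dominates $K'_x\|P_xy\|^2/2$ everywhere. Lemma 3.4(a) and (13) therefore give

$$\mathsf M(G\text{ lowest})\le1+\kappa+o(1)\le2\tag{15}$$

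and

$$\mathsf M(G^-\text{ lowest})\le\kappa+\int\Big(1-\frac{K'_x}{(1-\delta)H}\Big)^{s-1}\mu(dx)\le\kappa+e^{-\delta\theta}+o(1).$$

If $G^-$ is not lowest, choose $y$, depending only on $(x,G^-)$, with $\|y\|\le R$ and $G^-(y)<D_x(y)$. The walls of $G^\delta-G^-$ are independent of $G^-$. The mean number that contribute at $y$ is at most

$$\delta H\int_{k^2/H}^\infty\mathbb P(RZ_1>\rho)\,d\rho\le C_1e^{-k^2/2}.$$

For large $C_1$, this bound times $\mu(B_0)$ is at most $\kappa$. Hence

$$\mathsf M(G^\delta\text{ lowest})\le1-6\kappa+o(1).\tag{16}$$

*Step 2: uniqueness would often be lost under deletion.* Suppose that (6) holds and $N=1$. The only local minimizer $x$ of $f$ is then global and belongs to $\mathcal M$. Since $R=o(\lambda/H)$, Lemma 3.2 shows that $G_x$ is lowest and alone. By Lemma 3.6,

$$\mathsf M(G\text{ lowest and alone})\ge\mathbb P(N=1)-o(1).\tag{17}$$

Let $C_2=\sqrt{2/\kappa}$ and $n_*=(1-\delta)k^2-C_2k$. The variable $n_\delta$ is Poisson with mean $(1-\delta)k^2$. Being lowest is an increasing event in the walls. The Harris–FKG inequality, Chebyshev's inequality and (15) give

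$$\mathsf M(G\text{ lowest},\ n_\delta<n_*)\le\kappa.\tag{18}$$

Let $\mathcal B$ be the event that $G$ is lowest and alone, $\mathcal A$ holds, $n_\delta\ge n_*$, and $G^\delta$ is not lowest. By (14) and (16)–(18),

$$\mathsf M(\mathcal B)\ge4\kappa-\mathbb P(N\ge2)-o(1).\tag{19}$$

On $\mathcal B$, the function $G^\delta-D_x$ is positive on $\|y\|=R$ and negative somewhere inside, so $G^\delta$ is not alone. Hence some deleted wall $(a,\rho)$, with mark $t\le\delta$, satisfies

$$G^t\text{ is steep and not alone},\qquad n_t\ge n_*,\qquad G^t+2(\langle a,\cdot\rangle-\rho)_+\text{ is alone}.\tag{20}$$

*Step 3: such walls are rare if non-uniqueness is rare.* Define

$$\psi(x,G)=\frac1R\int\Big(\inf_{y\in\mathcal L\setminus\{0\}}\langle a,y\rangle\Big)_+\gamma(da)$$

when $G$ is steep and not alone, and $\psi=0$ otherwise. Then $0\le\psi\le1$.

Let $\mathcal X$ be the set of local minimizers of $F$ in $B$. If $x\in\mathcal M$ and $G_x$ is steep, then (10) gives $\mathcal X=x+\mathcal L$, so $\mathcal X$ has diameter at most $2R$. By Lemma 2.2,

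$$\sum_{x\in\mathcal M}\psi(x,G_x)\le6\cdot\mathbf 1\{|\mathcal X|\ge2\}.$$

Lemmas 3.2 and 3.6 now give

$$\int\psi(x,G)\,d\mathsf M\le6\,\mathbb P(N\ge2)+o(1).\tag{21}$$

Adding a wall preserves every local minimizer $y$ with $\langle a,y\rangle\le\rho$, because it adds a nonnegative function that vanishes at $y$. Given $(x,G^t)$, the walls satisfying (20) therefore have total intensity at most $HR\,\psi(x,G^t)\mathbf 1\{n_t\ge n_*\}$.

The law of the walls of $G^t$ has density $(1-t)^{n_t}e^{tk^2}$ relative to that of $G$. For $n_t\ge n_*$ and $t\le\delta$, this density is at most

$$e^{\delta(k^2-n_*)}=e^{C_1(C_1+C_2)}=:\Lambda .$$

Counting the walls in (20) by Mecke's formula, and using (21), we obtain

$$\mathsf M(\mathcal B)\le\delta HR\,\Lambda\int\psi(x,G)\,d\mathsf M\le6C_1\Lambda\,\mathbb P(N\ge2)+o(1).$$

Together with (19), this proves the first claim with $\pi_0=4\kappa/(1+6C_1\Lambda)$. The equivalence follows from Theorem 3.1(c) and passage to subsequences. ∎

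**Remark 3.1.** Suppose that $s\to\infty$. By (7), with high probability every critical point satisfies $Hh=-\lambda z+o(\lambda\sqrt s)$ in Euclidean norm. In terms of the relative error $\mathrm{RLNE}=\|x-\underline x\|/\|\underline x\|$ used in [4], this means

$$\theta=(1+o(1))\,\beta\sqrt s\cdot\mathrm{RLNE}.$$

For $\beta=1$, uniqueness with high probability thus requires a relative error much smaller than $s^{-1/2}$. If $\beta=1$ and all nonzero entries of $\underline x$ have modulus $(\lambda/m)\log s$, the relative error tends to zero, but $\log\mathbb EN_0\asymp\sqrt s/\log s$. Meanwhile, the Hessian of $\mathbb EF$ is at least $(1-o(1))HI$ throughout $B$.

## 4. Comparison with the $\ell_2$-norm fidelity

We now show that the threshold disappears for $p=2$. The argument is the standard one for smooth losses [9].

**Theorem 4.1.** Suppose that Assumption 3.1 holds and $\mathbb E\varepsilon_1^2<\infty$. With high probability, whatever the value of $\theta$, the function

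$$\|Ax-b\|_2+\frac\lambda{\sqrt m}(\|x\|_1-\beta\|x\|_2)$$

has exactly one critical point.

*Proof.* Multiply the objective by $\sqrt m$. Redefine $w=\sqrt mA^\top\varepsilon/\|\varepsilon\|\sim\mathcal N(0,mI_n)$ and $H=m^{3/2}/\|\varepsilon\|$, and define $r$, $T$ and $B_0$ accordingly. Write

$$\sqrt m\|Ah-\varepsilon\|=\sqrt m\|\varepsilon\|-\langle w,h\rangle+Q(h).$$

The function $Q$ is convex and nonnegative, and $Q(0)=0$.

With high probability, $H\asymp m$, $\|w\|_\infty\le\lambda/2$, and all entries of $A^\top A-mI$ are $O(\sqrt{m\log n})$. On $T$ we then have $\|Ah\|^2=m\|h\|^2+O(d^2/\sqrt m)$ and $\langle w,h\rangle=O(d)$. Therefore

$$Q(h)=\sqrt m\,\frac{\|Ah\|^2-\langle w,h\rangle^2/m}{\|Ah-\varepsilon\|+\|\varepsilon\|-\langle w,h\rangle/\sqrt m}=\frac H2\|h\|^2+o(1).$$

Thus (6) holds, and the proof of Lemma 3.2(a) places every critical point in $B_0$.

On $B_0$, the residual $y=Ah-\varepsilon$ satisfies $\|A_S^\top y\|/\|y\|=O(\sqrt d)$. The Hessian of the restricted objective is

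$$\frac{\sqrt m}{\|y\|}A_S^\top P_yA_S-K_xP_x\succeq(1-o(1))HI .$$

Hence there is at most one critical point, and coercivity shows that one exists. ∎

## 5. Conclusions

Under Assumption 3.1, the $\ell_1$-$\ell_{1-2}$ model has a unique local minimizer with high probability exactly when $\lambda\beta s/(m\|\underline x\|)\to0$. Beyond this threshold, the mean number of local minimizers grows exponentially in $\theta$, although they stay much closer to one another than to the signal. The $\ell_2$-norm fidelity has no such threshold in this regime.

Three questions remain open. We do not know whether $\mathbb P(N\ge2)\to1$ as $\theta\to\infty$, or whether the typical count is exponential. We have not tried to optimize the condition $s\log n=o(m^{1/8})$. Finally, the other polyhedral choice, $p=\infty$, is not covered here.
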